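# On the number of function values needed to minimize a convex quadratic, and the near-optimality of a q-conjugate-descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate gradient method built on q-derivatives spends about $n$ function values per iteration in dimension $n$. We prove that, in the worst case over convex quadratics, no other use of exact function values is much better. Let $n$ and the condition number $\kappa$ exceed absolute constants. For every sufficiently small fixed relative error, the number of values that is necessary and sufficient has order $n\min\{n,\sqrt\kappa\}$. For every smaller error $\epsilon$ it is $n\min\{n,\sqrt\kappa\log(1/\epsilon)\}$ up to a factor $O(\log n)$. A corrected q-conjugate-descent method attains the upper bounds in exact arithmetic. The lower bounds hold for randomized algorithms, even if these may take arbitrary linear measurements of the Hessian.

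*2020 Mathematics Subject Classification.* Primary 90C56; Secondary 65F10, 65K05, 90C60.

*Keywords.* Conjugate gradient; q-derivative; Derivative-free optimization; Oracle complexity; Wishart matrix.

## 1. Introduction and preliminaries

Conjugate gradient methods (CGMs) solve the unconstrained problem $\min\{f(x)\mid x\in\mathbb R^n\}$ through the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g_k$ is the gradient at $x_k$ or a substitute for it. They go back to the work of Hestenes and Stiefel [9] on the convex quadratic
$$f(x)=\tfrac12x^TAx-b^Tx.\tag{2}$$
Starting from Fletcher's conjugate-descent formula [6], Fu et al. [7] proposed the modified conjugate-descent (MCD) parameter
$$\beta_k^{\rm MCD}=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Td_{k-1},\ (k^\ell+1)|g_k^Td_{k-1}|\}},\qquad \ell>1.\tag{3}$$
Following Mishra et al. [13], they also replaced partial derivatives by Jackson's q-derivatives [10],
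$$D_{q,i}f(x)=\frac{f(x+(q-1)x^{(i)}e_i)-f(x)}{(q-1)x^{(i)}},\tag{4}$$
where $q\ne1$ and $x^{(i)}\neq0$ is the $i$th coordinate of $x$.

A q-gradient is made of $n+1$ function values, so a q-CGM competes with every method that uses function values. Such a method need not form a gradient at all. It may use long secants or random directions, and it may change its plan after each value. We ask whether this freedom helps on problem (2).

When a whole product $Av$ counts as one query, the optimality of CGMs is well understood. Nemirovsky [15] treated deterministic algorithms. Braverman et al. [1] used Wishart matrices, and a reduction from eigenvalue problems to linear systems, to treat randomized algorithms; see also Dereziński et al. [4]. These bounds count at most $n$ products. They do not decide whether every step must cost $n$ scalar queries. Scalar queries to a matrix have been studied for other tasks in [11, 20].

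For function values, Powell's method [18] minimizes a quadratic with $O(n^2)$ evaluations. Nesterov and Spokoiny [16] obtained accelerated rates at the price of a factor $n$, and Protasov [19] minimized general convex functions with nearly $n^2$ evaluations. For nonsmooth convex functions, nearly matching lower bounds were proved by Kerger [12] and Zhang et al. [22].

Now let $f$ be convex, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$. For an absolute error $\varepsilon$, put $\Gamma=LR^2/\varepsilon$. Wu et al. [21] showed that deterministic algorithms with bounded queries need $n\min\{\sqrt\Gamma,n^{1/3}\}$ values, up to logarithmic factors. Further lower bounds for value oracles appear in [5]. We obtain the order $n\min\{\sqrt\Gamma,n\}$, for randomized algorithms and already for quadratic objectives. We are not aware of an earlier lower bound of this order for quadratics.

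We next fix the model. Let $\mathbb S^n$ be the space of symmetric matrices, with $\langle A,Q\rangle=\operatorname{tr}(AQ)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_Y^\perp$ for the orthogonal projector onto the complement of a subspace $Y$. With $f^*=\min f$, we consider two tasks for (2).

**(P1)** Given that $I\preceq A\preceq\kappa I$, find $\hat x$ with $f(\hat x)-f^*\le\epsilon\,(f(0)-f^*)$.

**(P2)** Given that $0\preceq A\preceq LI$ and that $f$ has a minimizer of norm at most $R$, find $\hat x$ with $f(\hat x)-f^*\le\varepsilon$.

A *measurement* is the exact number $\langle A,Q\rangle$ for a chosen $Q\in\mathbb S^n$. An algorithm is given $b$. Its matrices $Q$ and its output are Borel functions of $b$, the earlier answers and a random seed. It obeys its measurement budget whatever the answers are, and it must succeed with probability at least $1/2$ on every instance. Let $N_1(n,\kappa,\epsilon)$ and $N_2(n,\Gamma)$ be the least sufficient budgets for (P1) and (P2). By scaling, the second depends on $L,R,\varepsilon$ only through $\Gamma$.

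Since $f(x)=\frac12\langle A,xx^T\rangle-b^Tx$, a function value is one measurement. So is a partial derivative, or a q-derivative (4) with any $q$. We prove that, for $n,\kappa,\Gamma$ above and $\epsilon$ below suitable absolute constants,
$$c\,n\min\Big\{n,\sqrt\kappa\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\Big\}\le N_1(n,\kappa,\epsilon)\le c'n\min\{n,\sqrt\kappa\log(1/\epsilon)\},\tag{5}$$
$$c\,n\min\{n,\sqrt\Gamma\}\le N_2(n,\Gamma)\le c'n\min\{n,\sqrt\Gamma\}.\tag{6}$$
Here and below, $c$ and $c'$ are positive absolute constants whose values may change. No relation between $n$ and the other parameters is assumed.

Sec. 2 gives a q-conjugate-descent method that attains the upper bounds. Sec. 3 proves the lower bound in (6), and the one in (5) at fixed accuracy. Sec. 4 treats high accuracy, and Sec. 5 records what remains open.

## 2. Method frame and complexity analysis

On a quadratic, the error of a q-derivative is determined by one diagonal entry of $A$. We change the q-MCD method of [7] by subtracting this error and by using an exact line search.

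> **Algorithm 1** Corrected q-MCD method for quadratics
>
> **Input:** Values of $f$, a parameter $q\in(0,1)$, and an iteration limit.
>
> Set $x_1=0$ and $a_i=f(e_i)+f(-e_i)-2f(0)$ for $i=1,\dots,n$. For $k=1,2,\dots$, do the following.
>
> 1. Put $h_i=(q-1)x_k^{(i)}$ if $x_k^{(i)}\ne0$, and $h_i=1$ otherwise.
> 2. Put $g_k^{(i)}=[f(x_k+h_ie_i)-f(x_k)]/h_i-h_ia_i/2$. Stop if $g_k=0$.
> 3. Compute $d_k$ from (1) and (3).
> 4. Put $\alpha_k=-g_k^Td_k\big/\big(2[f(x_k+d_k)-f(x_k)-g_k^Td_k]\big)$ and $x_{k+1}=x_k+\alpha_kd_k$.
>
> **Output:** The last iterate.

**Lemma 2.1.** *If (2) is convex and has a minimizer, Algorithm 1 generates the linear conjugate gradient iterates. Its first $k$ iterations use at most $(n+2)k+2n+1$ function values.*

*Proof.* We have $f(x+v)-f(x)=\nabla f(x)^Tv+\frac12v^TAv$. Hence $a_i=A_{ii}$, $g_k=\nabla f(x_k)$, and the denominator in step 4 is $d_k^TAd_k$.

Inductively, $g_k^Td_k=-\|g_k\|^2\ne0$, and $d_k$ lies in the range of $A$. The denominator is therefore positive and the line search is exact. Thus $g_{k+1}^Td_k=0$, which continues the induction and reduces (3) to $\|g_k\|^2/\|g_{k-1}\|^2$. The count of values is immediate. ∎

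**Theorem 2.2.** *For $\kappa,\Gamma\ge1$ and $0<\epsilon\le1/2$, Algorithm 1 solves (P1) and (P2) within the upper bounds (5) and (6), using only function values.*

*Proof.* The linear conjugate gradient method terminates within $n$ steps. The classical Chebyshev estimates [15, 17] give, respectively,
$$f(x_{k+1})-f^*\le4e^{-4k/\sqrt\kappa}(f(0)-f^*),\qquad f(x_{k+1})-f^*\le\frac{LR^2}{2(2k+1)^2}.$$
Now apply Lemma 2.1. ∎

## 3. A lower bound at fixed accuracy

We use a Wishart matrix whose inverse has about $\nu\approx n/\sqrt\kappa$ dominant directions. Solving $O(\nu)$ random problems with this matrix would reveal those directions. A volume argument shows that finding them takes on the order of $n^2$ measurements. Each problem must therefore cost on the order of $n^2/\nu$.

Fix the absolute constants
$$\delta=10^{-5},\qquad \gamma=\delta^3/128,\qquad K=1024/(\gamma\delta^2),\qquad \eta=2/K.$$
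For a positive integer $\nu$, put
$$\Lambda=\frac{120n^2}{\nu^2},\qquad r=\frac{8\nu}{\delta},\qquad J=K\nu,\qquad p=\frac K\nu,\qquad m=\Big\lfloor\frac{n^2}{4096J}\Big\rfloor.$$
The numbers $r$ and $J$ are integers. Since $\nu\log\nu=o(\nu^2)$, there is an absolute integer $\nu_0\ge24K$ such that
$$p\,(p/2)^J>e^{-\delta\nu^2}\qquad\text{for all }\nu\ge\nu_0.\tag{7}$$
The following assumption is in force in all the remaining lemmas.

**Assumption 3.1.** *The integers $\nu$ and $n$ satisfy $\nu_0\le\nu\le n/(8192K)$.*

It implies
$$p\le\tfrac1{24},\quad \delta\nu\ge4,\quad \eta\nu\ge1,\quad 1\le\Lambda\le n^2,\quad J\le \tfrac n8,\quad m\ge\max\Big\{2n,\frac{n^2}{8192J}\Big\}.$$

Let $X$ be an $n\times(n+\nu)$ matrix of independent standard normal variables. We call the law of $A=XX^T/n$ the *Wishart law*. On the positive definite cone, its density is proportional to [14]
$$(\det A)^{(\nu-1)/2}e^{-n\operatorname{tr}A/2}.\tag{8}$$
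Order the eigenvalues of $A$ increasingly and put $\operatorname{tail}(A)=\sum_{i>r}1/\lambda_i(A)$. Define
$$\mathcal G_0=\{A:\ 2\Lambda^{-1}I\preceq A\preceq12I,\ \operatorname{tail}(A)\le100n^2/r\},$$
$$\mathcal G=\{A:\ \Lambda^{-1}I\preceq A\preceq24I,\ \operatorname{tail}(A)\le200n^2/r\}.$$

**Lemma 3.2.** *Under the Wishart law, $\mathbb P(A\in\mathcal G_0)\ge0.9$. Moreover, if $A'\in\mathcal G_0$ and $A\in\mathbb S^n$ satisfy $\|A-A'\|\le1/\Lambda$, then $A\in\mathcal G$.*

*Proof.* We use the Gaussian estimates
$$\mathbb P\big(\|X\|>2\sqrt n+\sqrt{n+\nu}\big)\le e^{-n/2},\qquad 
\mathbb P\Big(\|X^\dagger\|>\frac{2e\sqrt{n+\nu}}{\nu+1}\Big)\le2^{-\nu-1}$$
from [3, Theorem II.13] and [8, Proposition 10.4], where $\dagger$ denotes the pseudoinverse. Outside these events, $2\Lambda^{-1}I\preceq A\preceq12I$.

Let $B$ be a fixed principal submatrix of $A$ of order $n-r$. Interlacing gives $\operatorname{tail}(A)\le\operatorname{tr}B^{-1}$. The mean of the inverse Wishart distribution [14] gives
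$$\mathbb E\operatorname{tr}B^{-1}=\frac{n(n-r)}{\nu+r-1}\le\frac{n^2}r.$$
Markov's inequality completes the first assertion. The second follows from $\frac12A'\preceq A\preceq\frac32A'$. ∎

We may assume that the measurement matrices of a deterministic algorithm are orthonormal. Indeed, we can apply Gram–Schmidt and replace any redundant measurement by a new one. All auxiliary choices below, such as bases and maximizers, are semialgebraic in the measurement data, so they can be made in a Borel way.

Let $\mathcal L(A)\subset\mathbb S^n$ be the orthogonal complement of the measurement matrices used on input $A$. The matrices that produce the same answers as $A$ form the affine space $A+\mathcal L(A)$, which we call its *fibre*. Put $M=n(n+1)/2$.

**Lemma 3.3.** *Let a deterministic algorithm make $N$ orthonormal measurements, with answers $y\in\mathbb R^N$. Suppose that $\Psi(A)=\lambda A+B(y)$ maps each fibre into itself, where $\lambda>0$ is constant and $B$ is Borel. Then, for every Borel function $\phi\ge0$,*
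$$\int_{\mathbb S^n}\phi(\Psi(A))\,dA=\lambda^{-(M-N)}\int_{\mathbb S^n}\phi(A)\,dA.$$

*Proof.* On a fibre of the first $j-1$ answers, the $j$th measurement matrix is a constant unit vector parallel to that fibre. By Fubini's theorem and induction, integrating over $\mathbb S^n$ is the same as integrating over the fibre of $y$ and then over $y\in\mathbb R^N$. Each fibre has dimension $M-N$, and $\Psi$ acts on it as a similarity of ratio $\lambda$. ∎

Say that a subspace $Y$ *captures* $A$ if
$$A\in\mathcal G\qquad\text{and}\qquad \operatorname{tr}(P_Y^\perp A^{-1})\le\delta\nu\Lambda.$$
The next lemma is the main step. It covers the Wishart law; the vector $z$ will be needed only in Sec. 4.

**Lemma 3.4.** *Fix $z\in\mathbb R^n$. Let $A$ have a density of the form $\varphi(A)=(\det A)^\alpha\psi(\operatorname{tr}A,Az)$ on the positive definite cone, where $0\le\alpha\le\nu$. Suppose that a randomized algorithm makes at most $n^2/16$ measurements and returns a subspace $Y$ of dimension at most $n/8$. Then*
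$$\mathbb P(Y\text{ captures }A)\le e^{-\delta\nu^2}.$$

*Proof.* Fix the seed. Let the algorithm also measure $\operatorname{tr}A$, $Az$, and $Ay$ for all $y$ in a basis of $Y$. After padding, it makes $N=\lfloor n^2/4\rfloor$ orthonormal measurements.

In each fibre choose a matrix $A_0$, with $0\preceq A_0\preceq24I$ whenever this is possible. Put $\theta=1/(48\Lambda)$ and dilate the fibre about $A_0$:
$$\Psi(A)=A_0+(1+\theta)(A-A_0).$$

Suppose that $Y$ captures $A$. Write $P=P_Y^\perp$ and $\Delta=A_0-A$. The added measurements give
$$\operatorname{tr}\Delta=0,\qquad \Delta z=0,\qquad \Delta=P\Delta P\preceq24P.$$
Thus $\psi$ takes the same value at $A$ and $\Psi(A)$, and
$$\Psi(A)=A-\theta\Delta\succeq A^{1/2}(I-B)A^{1/2},\qquad B=\frac{A^{-1/2}PA^{-1/2}}{2\Lambda}.$$
Here $0\preceq B\preceq\frac12I$, so $\Psi(A)$ is positive definite and
$$\log\det(I-B)\ge-2\operatorname{tr}B\ge-\delta\nu.$$
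It follows that $\varphi(\Psi(A))\ge e^{-\delta\nu^2}\varphi(A)$.

Integrating over the captured matrices and applying Lemma 3.3, we obtain
$$\mathbb P(Y\text{ captures }A)\le e^{\delta\nu^2}(1+\theta)^{-(M-N)}.$$
Finally,
$$(M-N)\log(1+\theta)\ge\frac{n^2\theta}8=\frac{\nu^2}{46080}\ge2\delta\nu^2.\qquad∎$$

We next show that approximate solutions of $J$ random systems capture $A$. The proof uses a regularized form of the trace recursion familiar from randomized low-rank approximation [2, 8]. It allows the success of a solver to depend on the right-hand side.

**Lemma 3.5.** *Fix $A\in\mathcal G$ and a subspace $W$. Let $\omega$ consist of a standard normal vector $u\in\mathbb R^n$ and any auxiliary randomness, and let $\mathcal S$ be an event with $\mathbb P(\omega\in\mathcal S)\ge p$. Take independent copies $\omega_1,\dots,\omega_J$. With probability at least $(p/2)^J$, both of the following hold.*

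*(i) All the $\omega_i$ belong to $\mathcal S$.*

*(ii) A subspace $Y\supset W$ captures $A$ whenever, for some vector $x_0$,*
$$\operatorname{dist}\big(A^{-1}P_W^\perp u_i,\ Y+\mathbb Rx_0\big)^2\le\eta\nu\Lambda^2,\qquad i=1,\dots,J.\tag{9}$$

*Proof.* Put $C=P_W^\perp A^{-1}P_W^\perp/\Lambda$. Its ordered eigenvalues are at most those of $A^{-1}/\Lambda$. Hence $0\preceq C\preceq I$, and the eigenvalues other than the $r$ largest sum to at most $200n^2/(r\Lambda)\le\delta\nu/4$. In particular, $\operatorname{tr}C\le2r$. The same bounds hold for the decreasing sequence
$$C_i=C^{1/2}\Big(I+\frac1r\sum_{l\le i}C^{1/2}u_lu_l^TC^{1/2}\Big)^{-1}C^{1/2},\qquad C_0=C.$$
By the Sherman–Morrison formula,
$$\operatorname{tr}C_{i-1}-\operatorname{tr}C_i=\frac{u_i^TC_{i-1}^2u_i}{r+u_i^TC_{i-1}u_i}.\tag{10}$$

Condition on $\omega_1,\dots,\omega_{i-1}$ and suppose that $\operatorname{tr}C_{i-1}>\delta\nu/2$. The $r$ largest eigenvalues then sum to at least $\delta\nu/4$, so
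$$\operatorname{tr}C_{i-1}^2\ge(\delta\nu/4)^2/r=\gamma\nu.$$
For $0\preceq B\preceq I$, the variable $u^TBu$ has mean $\operatorname{tr}B$ and variance at most $2\operatorname{tr}B$. Chebyshev's inequality gives
$$\mathbb P\big(u_i^TC_{i-1}^2u_i<\gamma\nu/2\big)\le\frac8{\gamma\nu},\qquad \mathbb P\big(u_i^TC_{i-1}u_i>3r\big)\le\frac4r.\tag{11}$$
These probabilities sum to at most $p/2$. Outside the two events, the decrease (10) is at least $\gamma\nu/(8r)=2r/J$.

So, at each step and with conditional probability at least $p/2$, we have $\omega_i\in\mathcal S$ and the trace either is already at most $\delta\nu/2$ or decreases by at least $2r/J$. With probability at least $(p/2)^J$, statement (i) therefore holds and $\operatorname{tr}C_J\le\delta\nu/2$.

We check (ii) on this event. Since $I-(I+B)^{-1}\preceq B$ for $B\succeq0$,
$$C\preceq C_J+\frac1r\sum_{i\le J}Cu_iu_i^TC.$$
Let $P'=P^\perp_{Y+\mathbb Rx_0}$. As $Y\supset W$, condition (9) says that $\|P'Cu_i\|^2\le\eta\nu$. Therefore
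$$\frac{\operatorname{tr}(P_Y^\perp A^{-1})}\Lambda=\operatorname{tr}(P_Y^\perp C)\le1+\operatorname{tr}(P'C)\le1+\frac{\delta\nu}2+\frac{J\eta\nu}r=1+\frac{3\delta\nu}4\le\delta\nu.\qquad∎$$

**Theorem 3.6.** *There are positive absolute constants $n_0,\kappa_0,\Gamma_0,\epsilon_0,c$ such that, for $n\ge n_0$, $\kappa\ge\kappa_0$, $\Gamma\ge\Gamma_0$ and $0<\epsilon\le\epsilon_0$,*
$$N_1(n,\kappa,\epsilon)\ge c\,n\min\{n,\sqrt\kappa\},\qquad N_2(n,\Gamma)\ge c\,n\min\{n,\sqrt\Gamma\}.$$

*Proof.* Let $\nu$ satisfy Assumption 3.1. Call $(A,b)$ *admissible* if $A\in\mathcal G$ and $b^TA^{-1}b\le3r\Lambda$. We claim that no algorithm with $m$ measurements achieves
$$f(\hat x)-f^*\le\eta\nu\Lambda/2\tag{12}$$
with probability at least $1/2$ on every admissible pair.

Suppose that one does. Draw $A$ from the Wishart law. Run the algorithm $J$ times on this matrix, with independent seeds and independent standard normal right-hand sides $u_i$. Let $Y$ be the span of the outputs. This uses $Jm\le n^2/16$ measurements, and $\dim Y\le n/8$.

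Fix $A\in\mathcal G$. As in (11), the pair $(A,u_i)$ is admissible with probability at least $1-4/r$. Each run therefore satisfies (12) with probability at least $p$. Moreover, (12) implies
$$\|\hat x-A^{-1}u_i\|^2\le2\Lambda(f(\hat x)-f^*)\le\eta\nu\Lambda^2.$$
By Lemma 3.2 and Lemma 3.5 with $W=\{0\}$, the subspace $Y$ captures $A$ with probability at least $0.9(p/2)^J$. In view of (7), this contradicts Lemma 3.4 and proves the claim.

For (P1), put $\epsilon_0=\eta\delta/24$. On admissible pairs $f(0)-f^*\le3r\Lambda/2$, so relative error $\epsilon_0$ implies (12). Choose
$$\nu=\max\{\nu_0,\lceil54n/\sqrt\kappa\rceil\}.\tag{13}$$
Assumption 3.1 holds if $n_0$ and $\kappa_0$ are large. Also $24\Lambda\le\kappa$, so $\Lambda f$ is an instance of (P1) whenever $A\in\mathcal G$. Hence
$$N_1>m\ge cn^2/\nu\ge c\,n\min\{n,\sqrt\kappa\}.$$

For (P2), admissible pairs satisfy the requirements with $L=24$ and $R^2=3r\Lambda^2$. With the error in (12), we get $LR^2/\varepsilon=48\Lambda/\epsilon_0$. Take the least integer $\nu\ge\nu_0$ for which this is at most $\Gamma$. Then $\nu\le c'\max\{1,n/\sqrt\Gamma\}$, and Assumption 3.1 holds if $n_0$ and $\Gamma_0$ are large. The second bound follows. ∎

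**Corollary 3.7.** *Consider all convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer of norm at most $R$. Let $n\ge n_0$. For $\Gamma_0\le\Gamma\le n^2$, the deterministic and randomized numbers of exact values needed for error $\varepsilon$ both have order $n\sqrt\Gamma$. For $\Gamma\ge\max\{\Gamma_0,n^2\}$, they lie between $cn^2$ and $c'n^2\log n\log\Gamma$.*

*Proof.* The lower bounds follow from Theorem 3.6. An accelerated method with finite differences uses $O(n\sqrt\Gamma)$ values [21]. Protasov's method [19] reaches error $\vartheta$ times the oscillation of $f$ on a convex body with $O(n^2\log n\log(1/\vartheta))$ values. On the ball of radius $R$ the oscillation is at most $2LR^2$, so we take $\vartheta=1/(2\Gamma)$. ∎

## 4. A lower bound at high accuracy

To bring in $\log(1/\epsilon)$, we divide a run into epochs of $m$ measurements. We show that one epoch is unlikely to reduce the uncertainty about the minimizer by more than a fixed power of $n$. Otherwise, repeating that epoch on small perturbations of $A$ would capture $A$.

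For a subspace $\mathcal L\subset\mathbb S^n$ and $x\in\mathbb R^n$, let $T:\mathcal L\to\mathbb R^n$ be the map $H\mapsto Hx$. Its adjoint sends $v$ to the projection onto $\mathcal L$ of $x\odot v=\frac12(xv^T+vx^T)$. With $w=\lceil n/16\rceil$, define
$$\sigma(\mathcal L,x)=\min_{\dim V=w}\ \max_{v\in V,\ \|v\|=1}\|T^*v\|_F.$$
Thus $\sigma(\mathcal L,x)^2$ is the $w$th smallest eigenvalue of $TT^*$. The definition and the inequalities $\|x\|\|v\|/\sqrt2\le\|x\odot v\|_F\le\|x\|\|v\|$ give three properties.

(a) $\sigma(\mathcal L,x)$ is 1-Lipschitz in $x$ and does not increase when $\mathcal L$ shrinks.

(b) $\sigma(\mathbb S^n,x)\ge\|x\|/\sqrt2$.

(c) $\sigma(\mathcal L,x)=0$ if $Hx=0$ for all $H\in\mathcal L$.

**Lemma 4.1.** *Let $\mathcal L$ have codimension at most $n^2/2048$, and let $\tau>0$. There is a subspace $Y_1$ of dimension at most $n/32$ such that $\operatorname{dist}(x,Y_1)\le n\tau$ whenever $\|x\|\le\Lambda$ and $\sigma(\mathcal L,x)\le\tau$.*

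*Proof.* Let $\mathcal X$ be the compact set of such $x$, and put $d=\lfloor n/32\rfloor$. If its span has dimension at most $d$, take that span. Otherwise choose $y_1,\dots,y_d\in\mathcal X$ spanning a parallelepiped of maximal volume, and let $Y_1$ be their span.

Let $y_{d+1}\in\mathcal X$ have distance $a>0$ from $Y_1$. By maximality, each of $y_1,\dots,y_{d+1}$ has distance at least $a$ from the span of the others. Hence the least singular value of $F=[y_1,\dots,y_{d+1}]$ is at least $a/\sqrt{d+1}$.

For each $i$, take a subspace attaining the minimum in $\sigma(\mathcal L,y_i)$ and intersect it with the orthogonal complement of the range of $F$. The resulting subspace $V_i$ has dimension at least $w-d-1$. Since
$$(d+1)(w-d-1)>n^2/2048,$$
there are $v_i\in V_i$, not all zero, such that $S=\sum_iy_i\odot v_i$ belongs to $\mathcal L$.

Put $V=[v_1,\dots,v_{d+1}]$. Since $F^TV=0$ and $S$ equals its projection onto $\mathcal L$,
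$$\frac{a\|V\|_F}{\sqrt{2(d+1)}}\le\frac{\|FV^T\|_F}{\sqrt2}=\|S\|_F\le\tau\sum_i\|v_i\|\le\tau\sqrt{d+1}\,\|V\|_F.$$
Thus $a\le\sqrt2(d+1)\tau\le n\tau$. ∎

Fix a unit vector $b$ and write $x(A)=A^{-1}b$. Consider a deterministic algorithm that runs for $t\le\nu$ epochs of $m$ orthonormal measurements each. Let $\mathcal L_j(A)$ be the orthogonal complement of the measurement matrices of the first $j$ epochs. Put
$$\sigma_j(A)=\sigma(\mathcal L_j(A),x(A)),\qquad \tau_j=n^{-14j-1},$$
$$\mathcal E_j=\{A\in\mathcal G_0:\ \sigma_j(A)\ge\tau_j,\ \sigma_{j+1}(A)<\tau_{j+1}\}.$$

**Lemma 4.2.** *Under the Wishart law, $\mathbb P(\mathcal E_j)<8p$ for $0\le j<t$.*

*Proof.* Suppose that $\mathbb P(\mathcal E_j)\ge8p$. Write $\tau=\tau_j$, $s=\tau n^{-8}$ and $\rho=\tau n^{-12}$.

*Step 1: side information.* Let $\xi$ be an independent standard normal vector, and put $z=A^{-1}(b+s\xi)$. By (8), the pair $(A,z)$ has a density
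$$\varphi(A,z)\propto(\det A)^{(\nu+1)/2}\exp\Big(-\frac n2\operatorname{tr}A-\frac{\|Az-b\|^2}{2s^2}\Big).\tag{14}$$
Given $z$, this has the form required in Lemma 3.4. That lemma therefore applies even to algorithms that are told $z$. We construct one that violates it.

*Step 2: the new algorithm.* First run $j$ epochs of the given algorithm. Form the map $T$ for $\mathcal L_j(A)$ and $z$. Let $W$ be spanned by orthonormal eigenvectors of $TT^*$ belonging to its $w-1$ smallest eigenvalues. Define
$$H(u)=\begin{cases}\rho\,T^\dagger P_W^\perp u,&\sigma(\mathcal L_j(A),z)\ge\tau/2,\\ 0,&\text{otherwise.}\end{cases}$$
Then $H(u)\in\mathcal L_j(A)$, and in the first case $H(u)z=\rho P_W^\perp u$. In both cases, for $\|u\|\le n$,
$$\|H(u)\|_F\le2n^{-11},\qquad \|H(u)z\|\le sn^{-3}.\tag{15}$$

Draw independent standard normal vectors $u_1,\dots,u_J$. Each matrix $A+H(u_i)$ gives the same answers as $A$ in the first $j$ epochs. Run epoch $j+1$ on each of these matrices. Since $H(u_i)$ is known, every measurement of $A+H(u_i)$ costs one measurement of $A$. The total is at most $(j+J)m\le n^2/2048$.

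Let $\mathcal L^*$ be the orthogonal complement of all the measurement matrices used. Apply Lemma 4.1 to $\mathcal L^*$ and $\tau_{j+1}$, and return $Y=W+Y_1$. Its dimension is at most $n/8$.

*Step 3: useful runs.* Let $\mathcal S(A,z)$ be the set of $u$ for which, with $A'=A+H(u)$,
$$\|u\|\le n,\qquad A'\in\mathcal E_j,\qquad \|A'z-b\|\le ns.\tag{16}$$
If this set is nonempty, then $A\in\mathcal G$ by (15) and Lemma 3.2.

Suppose that $u_i\in\mathcal S(A,z)$, and put $A'=A+H(u_i)$. Then
$$\|x(A')-z\|\le\Lambda ns\le\tau n^{-5}.\tag{17}$$
Since $\mathcal L_j(A')=\mathcal L_j(A)$ and $\sigma_j(A')\ge\tau$, property (a) places us in the first case of the definition of $H$. Consequently,
$$x(A)-x(A')=A^{-1}H(u_i)x(A')=\rho A^{-1}P_W^\perp u_i+A^{-1}H(u_i)(x(A')-z).$$
By (15) and (17), the last term has norm at most $2\rho n^{-2}$.

We also have $\mathcal L^*\subset\mathcal L_{j+1}(A')$, so $\sigma(\mathcal L^*,x(A'))<\tau_{j+1}$. By the choice of $Y_1$,
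$$\operatorname{dist}(x(A'),Y_1)\le n\tau_{j+1}=\rho/n.$$
Combining these estimates gives
$$\operatorname{dist}\big(A^{-1}P_W^\perp u_i,\ Y+\mathbb Rx(A)\big)\le n^{-1}+2n^{-2}\le1.\tag{18}$$
This implies the $i$th inequality in (9), with $x_0=x(A)$.

*Step 4: the probability of a useful run.* Under (16), compare $\log\varphi(A,z)$ with $\log\varphi(A',z)$. By (15) and $\|A'^{-1}\|\le n^2$, the determinant terms differ by at most $4n^{-7}$. The trace terms differ by at most $n^{-9}$, and the Gaussian terms by at most $2n^{-2}$. Hence
$$\varphi(A,z)\ge\tfrac12\varphi(A',z).$$

For fixed $z$ and $u$, the map $A\mapsto A+H(u)$ translates each fibre of the first $j$ epochs within itself. It preserves Lebesgue measure by Lemma 3.3. Changing variables from $A$ to $A'$, we find that, for an independent standard normal $u$,
$$\mathbb P\big(u\in\mathcal S(A,z)\big)\ge\tfrac12\,\mathbb P\big(A\in\mathcal E_j,\ \|\xi\|\le n,\ \|u\|\le n\big)\ge\tfrac14\mathbb P(\mathcal E_j)\ge2p.$$
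So, with probability at least $p$ over $(A,z)$, the set $\mathcal S(A,z)$ has Gaussian measure at least $p$.

Apply Lemma 3.5 conditionally on such a pair $(A,z)$. By (18), the subspace $Y$ captures $A$ with overall probability at least $p(p/2)^J$. In view of (7), this contradicts Lemma 3.4. ∎

**Theorem 4.3.** *For $n\ge n_0$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$,*
$$N_1(n,\kappa,\epsilon)\ge c\,n\min\Big\{n,\sqrt\kappa\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\Big\}.$$

*Proof.* If $\epsilon>n^{-35}$, the bound follows from Theorem 3.6 after decreasing $c$. Otherwise choose $\nu$ by (13) and put
$$t=\Big\lfloor\min\Big\{\frac\nu{24K},\ \frac{\log(1/\epsilon)}{35\log n}\Big\}\Big\rfloor\ge1.$$

Suppose that an algorithm solves (P1) with at most $tm/2$ measurements. After scaling, it applies to all $A\in\mathcal G_0$. Fix a unit vector $b$. By Lemma 3.2, we can fix the seed so that the event "$A\in\mathcal G_0$ and the algorithm succeeds" has Wishart probability at least $0.45$. Append $n$ measurements that determine $A\hat x$, and pad the run to $t$ epochs. This is possible because $m\ge2n$.

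On this event, property (b) gives $\sigma_0(A)\ge1/(12\sqrt2)\ge\tau_0$. Moreover,
$$\|x(A)-\hat x\|^2\le\Lambda\epsilon\,b^TA^{-1}b\le\epsilon\Lambda^2.$$
Since $\epsilon\le n^{-35t}$, properties (a) and (c) give
$$\sigma_t(A)\le\|x(A)-\hat x\|\le n^2\sqrt\epsilon<\tau_t.$$
Hence $A\in\mathcal E_j$ for some $j<t$. By Lemma 4.2, the union of these events has probability less than $8pt\le1/3$, which is a contradiction.

Thus $N_1>tm/2\ge c\,tn^2/\nu$. Substituting the values of $t$ and $\nu$ proves the theorem. ∎

**Example 4.4.** Let $n\ge n_0$ and keep the condition number equal to the absolute constant $\kappa_0$. Letting $\epsilon\to0$ in Theorem 4.3 shows that computing the exact minimizer requires $cn^2$ function values. Up to a constant factor, this is the cost of recovering every coefficient of $f$ by interpolation.

## 5. Conclusions

For sufficiently large parameters, the corrected q-MCD method uses the least possible worst-case number of function values, up to a constant factor, on (P2) and on (P1) with a sufficiently small fixed error. Randomization, other choices of $q$, and arbitrary linear measurements of the Hessian cannot improve these orders. The same lower bound determines the function-value complexity of smooth convex minimization for $\Gamma_0\le\Gamma\le n^2$.

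At high accuracy we have not obtained the exact order. The two sides of (5) differ by a factor of at most $O(\min\{\log n,\log(1/\epsilon)\})$, and we expect the upper bound to be sharp. We have also made no attempt to optimize the absolute constants, which are far from practical values.
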